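# The Router Loss Prefers K+2 Experts: A Sharp Low-Temperature Bound for Large Sparse Prompts on Centered Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

SMoPE organizes one shared prompt into $L$ experts, activates $K$ of them per input, and promotes specialization with a router loss that rewards the softmax mass of the selected experts. We determine how far this loss can be reduced when the pooled input is centered Gaussian and each score has standard deviation at most $\beta\to\infty$. For $L\ge 3K$ and input rank at least $K+1$, every fixed arrangement of keys leaves expected mass at least $(c_K-o(1))\beta^{-K}$ outside the top $K$. The constant $c_K$ is explicit, attained, and independent of $L$ and of the dimension. Every optimal arrangement uses **exactly $K+2$ experts**, whose keys form a regular simplex. For the published setting $K=5$, $L=25$, this leaves 18 experts with vanishing weight. We also allow the arrangement to vary with $\beta$. For every $L\ge K+2$, limits of global minimizers have affine dimension $K$ or $K+1$. Once $L$ exceeds a non-explicit threshold depending only on $K$, global minimizers likewise collapse to the regular simplex on $K+2$ experts.

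## 1 Introduction

Prompt-based continual learning adapts a frozen transformer by training a few prefix keys and values (Li & Liang, 2021). Each key–value pair acts as an expert inside an attention head (Le et al., 2024). SMoPE (Le et al., 2025) uses this view to share one prompt across tasks. It limits interference by updating only the $K$ experts selected for each input.

The benefit depends on different inputs using different experts. SMoPE therefore adds a *router loss*, equal to minus the softmax mass of the selected experts, with the aim of giving experts distinct input regions. Its ablation reports an accuracy gain from this term. Its theory concerns estimation under a dense gate and does not examine the loss. We ask:

> **(Q)** *How small can the router loss be for a given score scale, and how many experts does the best router use?*

One might expect all $L$ keys to spread out, as class vectors do in neural collapse (Papyan et al., 2020). For centered Gaussian inputs, large score scales and $L\ge3K$, the best fixed arrangement instead uses $K+2$ keys.

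The intuition is that mass escapes the top $K$ mainly where $K+1$ scores nearly tie for first place. A simplex of $K+1$ keys has only one such tie, at the origin, but all the spare experts tie there too. One more vertex creates an interior in which the spare keys can hide. Further vertices create further ties.

**Contributions.** Our results assume centered Gaussian inputs of rank at least $K+1$ and a score scale tending to infinity. **1.** For $L\ge3K$, we find the exact optimal leading constant over fixed key arrangements and show that attaining it forces a regular simplex on $K+2$ experts. **2.** For $L\ge K+2$, we show that global minimizers collapse to affine dimension at most $K+1$. **3.** For $L\ge L_0(K)$, we extend the sharp constant and the count $K+2$ to global minimizers.

## 2 Background and Related Work

### 2.1 Sparse Mixture of Prompt Experts

SMoPE scores expert $j$ by
$$s_j=\tilde x^\top W^Q(W^K)^\top p_j^K/\sqrt{d_v},$$
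where $\tilde x$ is the mean token and $p_j^K$ is the prefix key. Let $w(s)=\operatorname{softmax}(s)$, with ordered entries $w_{(1)}\ge w_{(2)}\ge\cdots$. We call
$$\ell(s)=\sum_{k>K}w_{(k)}(s)$$
the *leak*. Under top-$K$ selection, $\mathcal L_{\rm router}=\ell(s)-1$. Under any other selection of $K$ experts, including SMoPE's adaptive noise, $\mathcal L_{\rm router}\ge\ell(s)-1$. Our lower bounds therefore cover those rules too.

### 2.2 Routing Objectives and Near Ties

Tzachristas et al. (2025) identify the leak with the total variation error of top-$K$ truncation. They bound it from above using score gaps and analyze it for i.i.d. Gaussian scores. Tran Huu et al. (2026) show that, for a given affine router, neighborhoods of ties have volumes governed by their codimension. Rastegar (2026) studies the soft-to-hard routing limit, and Shen (2026) studies near ties among the largest coordinates of a dependent Gaussian vector. The exponent $K$ below is what codimension predicts. Our contribution is the optimization over all keys, with its sharp constant and its extremizers.

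Closest in spirit is the work of Liu et al. (2026). They prove that the infimum of the Switch balancing loss over unrestricted routers is approached by leaving about half the experts unused. We study a different loss over linear routers, and the number of surviving experts does not grow with $L$.

### 2.3 Random Projections of Polytopes

We use the classical relation between angles of a polytope and faces of its random projections (Perles & Shephard, 1967; Grünbaum, 1968; Affentranger & Schneider, 1992). Our use of cube sections follows Ball & Pajor (1990), and the coloring in Appendix A.4 is a Sperner-type degree argument.

## 3 The Optimal Router

### 3.1 Problem Setting

Suppose $\tilde x\sim\mathcal N(0,\Sigma)$, and let $d$ be the rank of $\Sigma^{1/2}W^Q(W^K)^\top$. We assume throughout that $K\ge1$, $d\ge K+1$ and $L\ge K+2$.

Scaling up the keys lowers the leak, so we impose the budget $\operatorname{Var}(s_j)\le\beta^2$. After whitening,
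$$s=\beta Px,\qquad x\sim\mathcal N(0,I_d),\qquad P\in\mathcal P,$$
where $\mathcal P$ is the set of $L\times d$ matrices whose rows $p_j$, the *keys*, satisfy $|p_j|\le1$. The objective is
$$R(\beta P)=\mathbb E\,\ell(\beta Px).$$

Write $\operatorname{conv}P$ for the convex hull of the keys and $\dim P$ for its dimension. A *standard simplex* is the convex hull of $K+2$ unit vectors with pairwise inner products $-1/(K+1)$.

Let $\pi(\beta P)$ list the mean gate weights $\mathbb E\,w_j(\beta Px)$ in decreasing order. Let $\pi^\star$ have $K+2$ entries equal to $1/(K+2)$, followed by zeros. Finally, define
$$\kappa=(K+1)!\int_{[0,1]^K}\frac{dr}{1+r_1+r_1r_2+\cdots+r_1\cdots r_K},$$
$$\sigma=\sqrt{K+1}\Big(\frac{K+2}{K+1}\Big)^{K/2},\qquad c_K=\frac{(K+2)\,\kappa}{2(2\pi)^{K/2}\sigma}.$$
For example, $c_1=\sqrt3\log2/\sqrt{2\pi}$.

### 3.2 Fixed Key Arrangements

**Theorem 3.1.** *Let $L\ge3K$. Every $P\in\mathcal P$ satisfies*
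$$\liminf_{\beta\to\infty}\beta^KR(\beta P)\ge c_K.$$
*If equality holds, then $\operatorname{conv}P$ is a standard simplex and $\pi(\beta P)\to\pi^\star$. Conversely, $\beta^KR(\beta P)\to c_K$ whenever $K+2$ keys form a standard simplex and the others lie in its relative interior.*

### 3.3 Global Minimizers

Theorem 3.1 does not by itself describe minimizers, because they may degenerate as $\beta$ grows. The next result addresses this.

**Theorem 3.2.** *Let $\beta_n\to\infty$, and let $P_n\in\mathcal P$ satisfy $\limsup_n\beta_n^KR(\beta_nP_n)\le c_K$. Global minimizers of $R(\beta_n\,\cdot)$ over $\mathcal P$ satisfy this condition.*

*(a) For every $L\ge K+2$, each limit point $P$ of $(P_n)$ either has $\dim P=K$ or has a standard simplex as its convex hull.*

*(b) There is $L_0(K)$, independent of $d$, such that the first alternative is impossible for $L\ge L_0(K)$. For such $L$, we have $\pi(\beta_nP_n)\to\pi^\star$ and*
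$$\min_{P\in\mathcal P}R(\beta P)=(c_K+o(1))\beta^{-K}.$$

Both proofs are in Appendix A. We note three consequences.

*(i) Unused capacity.* The sparse gate differs from $w$ by $\ell$ in total variation, so its mean weights have the same limit $\pi^\star$. Spare experts may still fill top-$K$ slots, but with vanishing weight. Activation counts can therefore conceal the collapse.

*(ii) Incompatibility with balance.* Suppose $L\ge L_0(K)$ and $L>K(K+2)$. If every expert is in the top $K$ with probability $K/L$, then every mean weight is at most $K/L+R$. Since $K/L<1/(K+2)$, Theorem 3.2(b) shows that the leak of such routers exceeds the optimum by a factor bounded away from one as $\beta\to\infty$.

*(iii) Size of the effect.* For $L$ orthonormal keys, Proposition A.4 gives a leading coefficient of at least
$$\kappa\binom L{K+1}\int_{\mathbb R}\varphi^{K+1}\Phi^{L-K-1},$$
where $\varphi$ and $\Phi$ are the standard normal density and distribution function. At $K=5$, $L=25$, this is numerically about $95\,c_5$.

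## 4 Discussion and Conclusion

In the regime studied here, the router loss favors $K+2$ experts, and a longer prompt does not improve its optimal leading term. Broad use of the prompt must come from the task loss or from a balancing mechanism.

The results concern the population router loss alone, and do not describe training on SMoPE's full objective. Centering matters: an arbitrarily large score offset would let $K$ fixed experts take nearly all the mass.

One case remains open. Our $L_0(K)$ comes from compactness and is not explicit. At $K=5$, $L=25$, we prove that the seven-expert simplex is the best fixed arrangement and that limits of minimizers have dimension five or six. We do not exclude minimizers that flatten to dimension five as $\beta$ grows.

## References

- F. Affentranger and R. Schneider. Random projections of regular simplices. *Discrete Comput. Geom.* 7, 1992.
- K. Ball and A. Pajor. Convex bodies with few faces. *Proc. Amer. Math. Soc.* 110, 1990.
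- D. Barnette. The minimum number of vertices of a simple polytope. *Israel J. Math.* 10, 1971.
- B. Grünbaum. Grassmann angles of convex polytopes. *Acta Math.* 121, 1968.
- M. Le et al. Mixture of experts meets prompt-based continual learning. *NeurIPS*, 2024.
- M. Le, B. N. Dao, H. Nguyen, Q. Tran, A. Nguyen and N. Ho. One-prompt strikes back: Sparse mixture of experts for prompt-based continual learning. arXiv:2509.24483, 2025.
- X. L. Li and P. Liang. Prefix-tuning: Optimizing continuous prompts for generation. *ACL*, 2021.
- K. Liu, Z. Chen, J. Wu, X. Chen and X. Yan. When a load-balancing loss rewards dead experts: Sharp global geometry of Switch routing. arXiv:2612.49105, 2026.
- V. Papyan, X. Y. Han and D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS* 117, 2020.
- M. A. Perles and G. C. Shephard. Angle sums of convex polytopes. *Math. Scand.* 21, 1967.
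- R. Rastegar. Soft-to-hard routing in sparse mixture-of-experts models. arXiv:2605.02124, 2026.
- S. Shen. Near-optimal clusters in dependent Gaussian vectors. arXiv:2612.44832, 2026.
- T. Tran Huu et al. Geometric and stochastic analysis of discontinuities in sparse mixture-of-experts. arXiv:2606.19036, 2026.
- G. Tzachristas, L. Deng, I. Tzachristas, G. Zhang and R. Chen. A mathematical theory of top-$k$ sparse attention via total variation distance. arXiv:2512.07647, 2025.
- J. D. Vaaler. A geometric inequality with applications to linear forms. *Pacific J. Math.* 83, 1979.

---

# Supplement

## A Theoretical Analysis of the Router Loss

**Notation.** Let $\operatorname{osc}(s)=\max_js_j-\min_js_j$, and let $B$ be the Euclidean unit ball. For $k+1$ points, $v$ denotes $k!$ times the $k$-volume of their convex hull. For a $K$-dimensional polytope $F$, $v(F)$ is the maximum of $v$ over $K+1$ points of $F$. Put $V_k=\sqrt{(k+1)^{k+1}/k^k}$, with $V_0=1$. Positive constants $c,C$ may change between lines.

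Let $G$ be a $d\times(K+1)$ standard Gaussian matrix. The *shadow* of $P$ is the polytope $G^\top\operatorname{conv}P\subset\mathbb R^{K+1}$. Since $G\theta$ is standard Gaussian for each unit vector $\theta$,
$$R(\beta P)=\frac1{|S^K|}\,\mathbb E\int_{S^K}\ell(\beta PG\theta)\,d\theta.\tag{1}$$

**Roadmap.** Appendix A.1 collects three lemmas. Appendix A.2 treats limiting dimension at least $K+1$. Appendix A.3 treats dimension below $K$ and fixed arrangements of dimension $K$. Appendix A.4 treats sequences that flatten to dimension $K$.

### A.1 Auxiliary Lemmas

**Lemma A.1.** *The leak is Lipschitz, is invariant under a common shift of the scores, and has the following properties.*

*(a) $\ell(s')\ge e^{-\operatorname{osc}(s-s')}\ell(s)$.*

*(b) If $K+1$ scores tie for the maximum, then $\ell(s)\ge1/(K+1)$.*

*(c) The leak does not increase when scores outside a top-$K$ set are deleted, or when a group of scores is merged into the single score $\log\sum_je^{s_j}$.*

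*Proof.* The leak is the minimum of $\sum_{j\notin S}w_j$ over $|S|=K$. This gives the Lipschitz property and shift invariance. Each weight changes by a factor of at most $e^{\operatorname{osc}(s-s')}$, which gives (a).

Also $\ell=b/(a+b)$, where $a$ and $b$ are the sums of $e^{s_j}$ inside and outside the top $K$. This gives (b) and the deletion claim. After merging, the former top $K$ scores lie in at most $K$ groups, so the top-$K$ mass cannot decrease. ∎

For $K+1$ scores, sorting them and substituting $r_k=e^{s_{(k+1)}-s_{(k)}}$ gives
$$\int_{\mathbb R^K}\ell(0,t)\,dt=\kappa\le(K+1)!\log2.\tag{2}$$

**Lemma A.2.** *Consider points in a unit ball centered at the origin.*

*(a) Any $k+1$ points have $v\le V_k$.*

*(b) Any $K+2$ points satisfy $\sum_{|S|=K+1}1/v(S)\ge(K+2)/\sigma$. Equality holds only for a standard simplex, whose facets have $v=\sigma$.*

*(c) If the convex hull of $K+1$ points in $\mathbb R^K$ does not contain $\eta B$, then $v\le(1+\eta)V_{K-1}$.*

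*(d) Both $(K+3)/V_K$ and $2/V_K+K/V_{K-1}$ are strictly larger than $(K+2)/\sigma$.*

*Proof.* For $m$ points $a_j$ with mean $\bar a$, let $\lambda$ be the eigenvalues of $\sum_j(a_j-\bar a)(a_j-\bar a)^\top$. At most $m-1$ are nonzero, and their sum is at most $m$. Apply Cauchy–Binet to the matrix formed by a column of ones and $k$ centered principal coordinates, and sum over the choices of coordinates. With $e_k$ the elementary symmetric polynomial, Maclaurin's inequality gives
$$\sum_{|S|=k+1}v(S)^2=m\,e_k(\lambda)\le m\binom{m-1}k\Big(\frac m{m-1}\Big)^k.$$
Taking $m=k+1$ proves (a).

For $k=K$ and $m=K+2$, the right side is $(K+2)\sigma^2$, so convexity of $t^{-1/2}$ gives (b). Equality requires centered unit vectors and equal values $v(S)$. This forces regularity when $K=1$. When $K\ge2$, it also requires $K+1$ equal eigenvalues, which forces regularity.

In (c), assume $v>0$. Some facet inequality $\langle\nu,y\rangle\le h$, with $|\nu|=1$, has $h<\eta$. The height over this facet is at most $1+\eta$, and (a) bounds the base.

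For (d), put $\rho=V_K/\sigma$ and $\varrho=V_K/V_{K-1}$. Then
$$\rho=\Big(1+\frac1{K(K+2)}\Big)^{K/2}<e^{1/(2K+4)}.$$
The number $2\log\varrho$ is the central second difference of $t\log t$ at $K$. By strict convexity of $1/t$, it exceeds $1/K$. Since $t(e^{1/(2t)}-1)$ is decreasing and below $1$ for $t\ge1$,
$$(K+2)(\rho-1)<\min\{1,\ K(\varrho-1)\}.$$
These are the two required inequalities. ∎

Call $k+1$ nonempty finite classes of points *separated* if every choice of one point from each convex hull is affinely independent.

Let $F_0\subset\cdots\subset F_k$ be faces of a polytope with $\dim F_i=i$, and put $F_{-1}=\emptyset$. Classes contained in the respective sets $F_i\setminus F_{i-1}$ are separated. Indeed, $F_i\setminus F_{i-1}$ is convex and misses the affine hull of $F_{i-1}$. We call these *flag classes*.

**Lemma A.3.** *Let points $a_j\in\mathbb R^K$ be partitioned into separated classes $C_0,\dots,C_K$, and let $F$ be their convex hull. For arbitrary offsets $b_j$, put*
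$$s_j(y)=\langle a_j,y\rangle+b_j,\qquad u_i=\log\sum_{j\in C_i}e^{s_j},\qquad\Psi=(u_i-u_0)_{i=1}^K.$$
*Then $\Psi$ is a diffeomorphism of $\mathbb R^K$. The Lipschitz constant of its inverse is bounded independently of $b$ and locally uniformly in $(a_j)$. For every Borel set $T$,*
$$\int_{\Psi^{-1}(T)}\ell(s(y))\,dy\ge\frac1{v(F)}\int_T\ell(0,t)\,dt.$$

*Proof.* Each $\nabla u_i$ lies in the convex hull of its class. Hence $\Psi(y)-\Psi(y')=M(y-y')$, where $M$ has rows $g_i-g_0$ with $g_i$ in that hull. Separation and compactness bound $\|M^{-1}\|$, also after small perturbations of the points.

Thus $\Psi$ is an injective local diffeomorphism with closed image, so it is onto. Moreover $|\det D\Psi|\le v(F)$, and $\ell(s)\ge\ell(0,\Psi)$ by merging. A change of variables finishes the proof. ∎

### A.2 Arrangements of Dimension at Least K+1

For a $K$-face $F$ of a polytope, let $U_F$ be its direction space and $N_F\subset U_F^\perp$ its normal cone. The external angle $\gamma(F)$ is the standard Gaussian measure of $N_F$ within $U_F^\perp$.

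**Proposition A.4.** *Let $P_n\to P$ in $\mathcal P$, with $\dim P\ge K+1$, and let $\beta_n\to\infty$. Summing over the $K$-faces of $\operatorname{conv}P$,*
$$\liminf_n\beta_n^KR(\beta_nP_n)\ \ge\ \frac\kappa{(2\pi)^{K/2}}\sum_F\frac{\gamma(F)}{v(F)}\ \ge\ c_K.$$
*The second inequality is strict unless $\operatorname{conv}P$ is a standard simplex.*

*Proof.*

**Step 1 — The contribution of a face.** Fix a bounded Borel set $T\subset\mathbb R^K$ and compact sets $Z_F\subset\operatorname{relint}N_F$. Partition the indices with $p_j\in F$ into flag classes. Write $x=z+y/\beta_n$, with $z\in Z_F$ and $y\in U_F$. Up to a common shift, these indices have scores
$$\langle p_{n,j},y\rangle+b_j,\qquad b_j=\beta_n\langle p_{n,j}-p_j,z\rangle=o(\beta_n).$$

For large $n$, Lemma A.3 applies to the projections of these keys on $U_F$. It shows that $|y|=o(\beta_n)$ on $\Psi^{-1}(T)$, uniformly in $z$. On this region $x=z+o(1)$. Every other index therefore scores below all those on $F$ and can be deleted. For the same reason, the regions for distinct faces are eventually disjoint.

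The Gaussian density at $y/\beta_n$ tends to $(2\pi)^{-K/2}$. So $F$ contributes at least
$$(2\pi)^{-K/2}\,\frac{\mathbb P(z\in Z_F)}{v(F)}\int_T\ell(0,t)\,dt-o(1)$$
to $\beta_n^KR$, where $z$ is standard Gaussian in $U_F^\perp$. Enlarging $T$ and $Z_F$ gives the first inequality.

**Step 2 — Counting facets of the shadow.** Almost surely, the shadow is full-dimensional and $G^\top$ is injective on each $U_F$. Also, no nonzero vector in the range of $G$ is orthogonal to a face of dimension above $K$. Hence the facets of the shadow are exactly the images of those $K$-faces for which the range of $G$ meets $\operatorname{relint}N_F$.

This range meets $U_F^\perp$ in a uniformly random line, so the event has probability $2\gamma(F)$. Therefore
$$\sum_F\frac{\gamma(F)}{v(F)}=\frac12\,\mathbb E\sum_{F:\ G^\top F\text{ is a facet}}\frac1{v(F)}.\tag{3}$$
The volumes here are those of the original faces.

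If the shadow has at least $K+3$ facets, the inner sum is at least $(K+3)/V_K>(K+2)/\sigma$. Otherwise the shadow is a simplex. Each of its vertices then has a unique preimage in $\operatorname{conv}P$, because that preimage lies in a face on which $G^\top$ is injective. The faces in the sum are thus the facets of a simplex of $K+2$ keys, and Lemma A.2(b) applies. This proves the second inequality.

**Step 3 — Equality.** Equality requires that the shadow's vertices almost surely lift to a standard simplex. Any two vertices of $\operatorname{conv}P$ are both among these lifts with positive probability: it suffices that two columns of $G$ lie in their respective open normal cones.

So all $m$ vertices of $\operatorname{conv}P$ are unit vectors with pairwise inner products $-1/(K+1)$. Their sum has squared norm $m-m(m-1)/(K+1)\ge0$. Hence $m\le K+2$, and the dimension assumption gives $m=K+2$. ∎

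Several keys could converge to one vertex and share its weight. We now exclude this.

**Proposition A.5.** *In the setting of Proposition A.4, if $\beta_n^KR(\beta_nP_n)\to c_K$, then $\pi(\beta_nP_n)\to\pi^\star$.*

*Proof.* By Proposition A.4, $\operatorname{conv}P$ is a standard simplex. It suffices to prove the claim along a further subsequence of any subsequence.

Call distinct indices *twins* if their keys have the same limit. Let $\tilde\ell\le\ell$ be the leak after merging each group of twins. Twins always belong to the same flag class, so Step 1 above applies to $\tilde\ell$ as well. Thus $\beta_n^K\mathbb E(\ell-\tilde\ell)\to0$. As in (1), along a subsequence,
$$\beta_n^K\int_{S^K}(\ell-\tilde\ell)(\beta_nP_nG\theta)\,d\theta\to0\quad\text{for almost every }G.$$

For such $G$ and any fixed $M\ge0$, the following is impossible for large $n$:

> $(*)$ At some $\theta\in S^K$, $K+1$ scores tie for the maximum, and one of them, $i$, has a twin $j$ with $s_j\ge s_i-M$.

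Indeed, choose $K$ tied indices that include $i$ and exclude $j$. Their groups also contain $j$, so $\ell-\tilde\ell\ge w_j\ge e^{-M}/L$. By Lipschitz continuity, half of this bound persists on a cap of radius $c/\beta_n$, contradicting the display.

Fix a vertex $p$ of the limit simplex. Almost surely $G^\top$ is injective on this simplex, so a hyperplane separates $G^\top p$ from the images of all limit keys different from $p$. The vertices of a polytope in an open half-space induce a connected subgraph of its edge graph.

If two twins with limit $p$ both gave vertices of the shadow of $P_n$, then some two twins would coincide or be adjacent there. They would share a facet, whose normal gives $(*)$. Hence eventually exactly one index $i_n(G)$ with limit $p$ gives a vertex.

If the first two columns of $G$ lie in the open normal cone of $p$, both eventually have $i_n(G)$ as their unique top index. These columns are independent. Consequently a nonrandom index wins on this cone with conditional probability tending to one. Along a subsequence, it is a fixed index $i$.

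Suppose $\beta_n|p_{n,i}-p_{n,j}|$ stayed bounded along a subsequence for some $j\ne i$. With positive probability, $i_n(G)=i$ infinitely often along it, and any facet at that vertex gives $(*)$. So these quantities diverge, and the Gaussian gaps $|s_i-s_j|$ diverge in probability.

It follows that $w_i\to1$ in probability on the normal cone of $p$. Each of the $K+2$ cones has measure $1/(K+2)$, which proves the claim. ∎

### A.3 Proof of Theorem 3.1

**Step 1 — The construction.** This step needs only $L\ge K+2$. Let $P$ be a standard simplex with its other keys in the relative interior. We may work in its span $\mathbb R^{K+1}$. Let $F(x)$ consist of the $K+1$ highest-scoring vertices. Then
$$\ell(s)\le\ell(s_{F(x)})+\sum_{j\notin F(x)}w_j.$$
Each term in the last sum is at most $e^{-c\beta|x|}$, which has expectation $O(\beta^{-K-1})$.

For a facet $F$ with outer unit normal $\nu$, write $x=\zeta\nu+y/\beta$ with $y\in U_F$. The indicator of $F(x)=F$ converges almost everywhere to that of $\zeta>0$. By (2) and dominated convergence, this facet contributes $\kappa/(2(2\pi)^{K/2}\sigma)$ to the limit of $\beta^K\mathbb E\,\ell(s_{F(x)})$. Summing over facets gives $\limsup\beta^KR\le c_K$, and Proposition A.4 gives equality.

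**Step 2 — Dimension below $K$.** We allow sequences and any $L\ge K+2$ here. Suppose $P_n\to P$, $\dim P<K$ and $\beta_n\to\infty$.

For each $G$, some unit vector $\theta_n$ makes $K+1$ scores tie for the maximum. Take a facet normal of the shadow, or a normal to the whole shadow if it is not full-dimensional. Along a subsequence with $\theta_n\to\theta$, rescale tangent coordinates at $\theta_n$ by $\beta_n$. Lemma A.1 and Fatou's lemma give
$$\liminf_n\beta_n^K\int_{S^K}\ell\ge\frac1{K+1}\int_{\theta^\perp}e^{-\operatorname{osc}(PGy)}\,dy.$$
The right side is infinite, since the seminorm in the exponent vanishes on a line of $\theta^\perp$. By (1) and Fatou's lemma, $\beta_n^KR(\beta_nP_n)\to\infty$.

**Step 3 — Dimension $K$.** Fix $P$ with $\dim P=K$. Project its keys on their direction space to obtain rows $a_j\in B\subset\mathbb R^K$ of a matrix $A$. This changes the scores only by a common shift. By monotone convergence,
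$$\beta^KR(\beta P)\to(2\pi)^{-K/2}I,\qquad I=\int_{\mathbb R^K}\ell(Ay)\,dy.$$
We claim that
$$I>\frac{(K+2)\kappa}{2\sigma}.\tag{4}$$

If a facet contains $K+1$ keys, then $\ell$ is bounded below on a tube around its outer normal ray, and $I=\infty$. So assume that each facet contains exactly $K$ keys. Let $m$ and $f$ be the numbers of vertices and facets.

*Case 1: $K\ge6$ and $m\ge2K$.* For a facet, take its keys as singleton classes and put all other keys in $C_0$. These classes are separated. Apply Lemma A.3 with $T=(0,\infty)^K$, on which $\ell(0,t)$ has integral $\kappa/(K+1)$. On $\Psi^{-1}(T)$ the top-$K$ set is this facet, so the regions for different facets are disjoint. Thus
$$I\ge\frac{f\kappa}{(K+1)V_K}.$$
Barnette (1971) proved that a simplicial $K$-polytope with $m$ vertices has at least $(K-1)m-(K+1)(K-2)$ facets. Here this gives
$$f\ge K^2-K+2\ge(K+1)(K+3)/2.$$
Lemma A.2(d) now gives (4).

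*Case 2: $K\le5$ or $m<2K$.* Put $\|y\|=\max_j|\langle a_j,y\rangle|$, $g=e^{-\|y\|}$ and $\ell_\pm=\ell(\pm Ay)$. The middle $L-2K$ scores lie outside the top $K$ for both signs. By Cauchy–Schwarz and $L\ge3K$,
$$\frac{\ell_+\ell_-}{(1-\ell_+)(1-\ell_-)}\ge\frac{(L-2K)^2}{K^2}\,g^2\ge g^2.$$
For $\mu=(\ell_++\ell_-)/2$, this implies $(1-g^2)\mu^2\ge g^2(1-2\mu)$, so $\mu\ge g/(1+g)$. If $\Omega$ is the volume of the unit ball of $\|\cdot\|$, then
$$I\ge\int\frac g{1+g}\ge\int(g-g^2)=K!\,\Omega\,(1-2^{-K}).\tag{5}$$

By (2), it suffices to prove that $I/K!$ exceeds $\tau_K=(K+1)(K+2)\log2/(2\sigma)$. For $K\le5$, use $\Omega\ge\operatorname{vol}(B)$. For $K=1$ we use the first integral in (5), which is at least $2\log2$.

| $K$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Lower bound on $I/K!$ | 1.38 | 2.35 | 3.66 | 4.62 | 5.09 |
| Upper bound on $\tau_K$ | 1.21 | 1.81 | 2.49 | 3.23 | 4.05 |

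For $K\ge6$, let $A_0$ have the $m<2K$ vertices as its rows. Vaaler (1979) proved that every central $K$-dimensional section of $[-1,1]^m$ has volume at least $2^K$. Since $\det(A_0^\top A_0)\le(m/K)^K\le2^K$, we get $\Omega\ge2^{K/2}$. Hence
$$I/K!\ge\tfrac{63}{64}\,2^{K/2}>\tfrac{\log2}2(K+2)\sqrt{K+1}\ge\tau_K.$$
The middle inequality holds at $K=6$, where $7.875>7.34$. Its right side grows by a factor below $\sqrt2$ at each later step. This proves (4).

Steps 2 and 3 give strict inequality whenever $\dim P\le K$. Proposition A.4 covers the remaining dimensions. Finally, $\pi(\beta P)$ converges for fixed $P$, and in the equality case Proposition A.5 identifies its limit. ∎

### A.4 Proof of Theorem 3.2

Minimizers exist by compactness, and Step 1 of Appendix A.3 shows that they satisfy the hypothesis. Part (a) follows from Step 2 there and Proposition A.4. Part (b) follows from compactness, Propositions A.4 and A.5, and the next result.

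**Proposition A.6.** *There is $L_0(K)$ such that, for $L\ge L_0(K)$ and any $d$, the conditions $P_n\to P$ in $\mathcal P$, $\dim P=K$ and $\beta_n\to\infty$ imply*
$$\liminf_n\beta_n^KR(\beta_nP_n)>c_K.$$

*Proof.* Suppose the statement fails for arbitrarily large $L$. A diagonal choice gives $L_n\to\infty$, $\beta_n\to\infty$ and arrangements $P_n$ of $L_n$ keys with $\limsup\beta_n^KR(\beta_nP_n)\le c_K$. After a rotation and a common translation, which preserve the expected leak, we can arrange that
$$p_{n,j}=(a_j,r_j),\qquad a_j\in B\subset\mathbb R^K,\qquad\sum_j|r_j|\le2^{-n}.$$
We suppress $n$ in $a_j$, $r_j$ and the quantities below.

In (1), use the same first $K$ rows $G_0$ for every $n$. The shadow keys $q_j=G^\top p_{n,j}$ satisfy
$$\epsilon_n:=\max_j|q_j-G_0^\top a_j|\to0\quad\text{almost surely}.$$
Fix such a realization with $\Delta=\det(G_0G_0^\top)^{1/2}>0$, and write $s_j(\theta)=\beta_n\langle q_j,\theta\rangle$. We will prove
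$$\liminf_n\beta_n^K\int_{S^K}\ell(s(\theta))\,d\theta\ge\frac\kappa\Delta\Big(\frac2{V_K}+\frac K{V_{K-1}}\Big).\tag{6}$$

This suffices. The variable $\Delta$ is a product of independent $\chi_2,\dots,\chi_{K+1}$ variables, so
$$\frac{\mathbb E\Delta^{-1}}{|S^K|}=\frac{\sqrt\pi}{2^{K/2}\,\Gamma(\frac{K+1}2)\,|S^K|}=\frac1{2(2\pi)^{K/2}}.$$
Then (1), Fatou's lemma and Lemma A.2(d) contradict the choice of $P_n$.

To prove (6), pass to a subsequence attaining the lower limit, which we may assume finite. Constants may now depend on the realization.

**Step 1 — The rescaled shadows converge to a polytope.** Define the seminorm $\|\theta\|_n=\operatorname{osc}(s(\theta))\le C\beta_n|\theta|$. We first show that
$$\min_{\theta\in S^K}\|\theta\|_n\to\infty.\tag{7}$$
Otherwise, along a subsequence, for every fixed $M$ there is a cap of radius $M/\beta_n$ on which all weights are $O(1/L_n)$. The leak tends to one on this cap. The limit in (6) is then at least $cM^K$ for every $M$, a contradiction.

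In particular, the shadow $Q_n$ is eventually full-dimensional. Around each unit facet normal, the $\|\cdot\|_n$-ball of radius $1/2$ contributes at least $c\beta_n^{-K}$ to the integral, by Lemma A.1. By packing, all unit facet normals lie within $\|\cdot\|_n$-distance one of a bounded number of them.

By John's theorem, there are affine maps $T_n$ with $B\subset T_nQ_n\subset(K+1)B$. Let $M_n$ be the linear part of $T_n$, and put $\xi(\theta)=\beta_nM_n^{-\top}\theta$. Then $s_j=\langle T_nq_j,\xi\rangle$ up to a common shift, and
$$2|\xi(\theta)|\le\|\theta\|_n\le2(K+1)|\xi(\theta)|.$$
By (7), the unit facet normals of $T_nQ_n$ lie within $o(1)$ of boundedly many directions.

Pass to a subsequence on which these directions converge and $T_nQ_n\to Q$ in Hausdorff distance. A point that strictly satisfies the supporting inequalities of $Q$ in the limiting directions eventually lies in $T_nQ_n$. Those finitely many inequalities therefore define $Q$, so $Q$ is a polytope.

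**Step 2 — A coloring forces $K+2$ tie regions.** Color the vertices of $Q$ by $0,\dots,K+1$ using flag classes. Define
$$Q^i=\bigcup_{z\text{ a vertex of color }i}\Big(\frac z{K+2}+\frac{K+1}{K+2}\,Q\Big).$$
These compact sets cover $Q$, by Carathéodory's theorem. Any face meeting $Q^i$ contains a vertex of color $i$.

Assign index $j$ to a class $i$ such that the point of $Q$ nearest to $T_nq_j$ lies in $Q^i$. Along a subsequence, the points of class $i$ converge to a compact set $E_i\subset Q^i$. This set contains every vertex of color $i$, because such a vertex lies in no other $Q^k$. Consider
$$H(\xi)=\Big(\max_{z\in E_i}\langle z,\xi\rangle\Big)_{i=0}^{K+1}\in\mathbb R^{K+2}/\mathbb R\mathbf1.$$

This map has no zero with $\xi\neq0$. At such a zero, the face exposed by $\xi$ would contain vertices of all colors, and hence $K+2$ affinely independent points.

The same argument applies while we shrink $\operatorname{conv}E_i$ linearly to the hull of the vertices of color $i$. Next shrink each of these hulls to one vertex. Separation prevents a zero during this second homotopy. The final map is a linear isomorphism, so $H$ has winding number $\pm1$.

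Let $u_i(\theta)$ be the log-sum-exp of the $K$ largest scores in class $i$, or of all its scores if there are fewer. By Lemma A.1(c), $\ell(s)\ge\ell(u)$. In the quotient by $\mathbb R\mathbf1$,
$$u(\theta)=H(\xi(\theta))+o(|\xi(\theta)|)+O(1)$$
uniformly on $S^K$. By (7),
$$\min_{\theta\in S^K}\operatorname{osc}(u(\theta))\to\infty,\tag{8}$$
and $u$ eventually has winding number $\pm1$ around all points of any fixed bounded set. Every ray starting in that set therefore meets $u(S^K)$.

Fix a bounded Borel set $T\subset\mathbb R^K$. Let $\Psi_i\in\mathbb R^K$ record the differences of the scores $(u_k)_{k\ne i}$ from the first of them, and put
$$D_i=\{\theta\in S^K:\ \Psi_i(\theta)\in T,\ u_i(\theta)<u_k(\theta)\text{ for all }k\ne i\}.$$
The $K+2$ sets $D_i$ are disjoint. Holding the other coordinates fixed and sending $u_i$ to $-\infty$ traces a ray, so $\Psi_i(D_i)=T$ for large $n$.

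On $D_i$, deleting $u_i$ gives $\ell(s)\ge\ell(0,\Psi_i)$. Writing $J\Psi_i$ for the Jacobian on the sphere, the area formula yields
$$\int_{D_i}\ell(s(\theta))\,d\theta\ge\frac{\int_T\ell(0,t)\,dt}{\operatorname{ess\,sup}_{D_i}J\Psi_i}.\tag{9}$$

**Step 3 — At most two regions have a large Jacobian.** Each $u_k$ is a maximum of smooth convex functions. The gradient of an active one is a subgradient $\beta_ng_k$, where $g_k$ is a convex combination of the $q_j$. Let $\bar a_k\in B$ be the same combination of the $a_j$. Since $|g_k-G_0^\top\bar a_k|\le\epsilon_n$, almost everywhere
$$J\Psi_i\le\beta_n^K\big(\Delta\,v((\bar a_k)_{k\ne i})+o(1)\big).\tag{10}$$

Fix $\eta>0$ with $(1+\eta)V_{K-1}\le V_K$. Call $\theta\in D_i$ *central* if the hull of $(\bar a_k)_{k\ne i}$ contains $\eta B$. We claim that, for large $n$, at most two of the sets $D_i$ contain central points.

Put $h=\max_ku_k$. On $D_i$, each $u_k$ with $k\ne i$ is within $C$ of $h$. For central $\theta$ and any $\theta'\in\mathbb R^{K+1}$, the subgradient inequalities give
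$$h(\theta')\ge h(\theta)-C+\beta_n\big(\eta|G_0(\theta'-\theta)|-\epsilon_n|\theta'-\theta|\big).\tag{11}$$
Centrality also gives $h(\theta)\ge-\beta_n\epsilon_n$, while $h(0)\le\log K$. Taking $\theta'=0$ in (11) shows that $|G_0\theta|=o(1)$. So every central point is close to one of the two unit vectors in $\ker G_0$.

Suppose $\theta\in D_i$ and $\theta'\in D_{i'}$, with $i\ne i'$, are central and close to the same one. Their difference is nearly orthogonal to $\ker G_0$, so $|G_0(\theta-\theta')|\ge c|\theta-\theta'|$. Adding (11) to its version with the two points exchanged gives $\beta_n|\theta-\theta'|\le C$.

Class $i$ is within $C$ of the maximum at $\theta'$, and hence also at $\theta$. All $K+2$ class scores at $\theta$ are then within $C$ of one another. This contradicts (8) and proves the claim.

By Lemma A.2(a) and (c), the value of $v$ in (10) is at most $V_K$ on every $D_i$, and at most $(1+\eta)V_{K-1}$ on at least $K$ of them. Summing (9) gives
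$$\liminf_n\beta_n^K\int_{S^K}\ell\ge\frac1\Delta\Big(\frac2{V_K}+\frac K{(1+\eta)V_{K-1}}\Big)\int_T\ell(0,t)\,dt.$$
Letting $T\uparrow\mathbb R^K$ and $\eta\downarrow0$ proves (6). This completes the proofs of Proposition A.6 and Theorem 3.2. ∎
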